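# Learning Supermodular Games in Polynomial Time with Time-Weighted Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the players of a supermodular game learn from past payoffs, their play is eventually confined between the smallest and the largest Nash equilibrium. Polynomial bounds are known for this confinement, but they do not give convergence once the game has several equilibria. In this work, we determine how long it takes to settle on one. We add a linear tilt to the payoffs and ask for convergence outside a set of tilts of measure $\epsilon$. With about $D$ actions in total, fictitious play and Hedge take $\exp(\tilde\Theta(D/\epsilon))$ rounds in the worst case. Discounting old payoffs reduces this to $\tilde O(D^2/\epsilon^2)$, which is tight for discounted fictitious play. The polynomial bound tolerates small adversarial errors. It yields a low-regret bandit algorithm that reaches an approximate pure equilibrium of every finite supermodular game in polynomial time, from any initialization.

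## 1 Introduction

A game is supermodular if each player gains more from raising her action when the others raise theirs. Such games model price competition, technology adoption and coordination on networks, and they always have pure Nash equilibria (Topkis, 1979; Milgrom and Roberts, 1990).

Decisions in these settings are increasingly made by learning algorithms (Bichler et al., 2024), so it matters how quickly independent learners reach an equilibrium. The question presents three difficulties:

1. There may be many equilibria and no potential function. Eliminating dominated actions only brackets play between the extreme equilibria, and play can cycle inside this bracket.

2. Standard algorithms weight all past rounds equally. They react more slowly as time passes, which causes exponential delays even when the equilibrium is unique (Wu et al., 2022).

3. A player often observes only her own realized payoff. The resulting estimates do not preserve the order on which the theory of supermodular games rests.

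In this work, we give finite-time bounds for any number of equilibria and any initialization. As in smoothed analysis, we perturb the game slightly. A single scalar parameter is enough.

### 1.1 Our contributions

Let $D$ be the total number of actions minus the number of players, and let $\epsilon$ be the measure of the parameters on which failure is allowed.

1. For fictitious play and Hedge, we show that the worst-case time to settle on a strict equilibrium is $\exp(\tilde\Theta(D/\epsilon))$.

2. With geometrically discounted payoffs, we show that every nearly greedy rule settles within $O((D/\epsilon)^2\log(D/\epsilon))$ rounds, and that all such rules select the same equilibrium. For fictitious play, no discount factor does better than $\Omega((D/\epsilon)^2)$.

3. We give a discounted variant of Exp3 that has low regret against any adversary. In self-play, it reaches an approximate pure equilibrium of every supermodular game in polynomial time.

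These results concern learning dynamics. Computing an equilibrium is easy here, since best replies started from the lowest profile reach one in at most $D$ steps. That argument needs the special starting point, whereas learners may begin with any beliefs.

### 1.2 Related works

Wu et al. (2022) is the closest work. They proved that dual averaging can need exponentially many rounds to eliminate iteratively dominated actions, and that Exp3 with a fading history needs only polynomially many. Wang et al. (2023) and Bichler et al. (2024) also establish convergence to rationalizable actions. In a supermodular game, these guarantees identify a Nash equilibrium only when it is unique. We adopt the idea of forgetting and show that it also resolves the choice among equilibria.

Krishna (1992) and Berger (2008) proved convergence of fictitious play under an additional assumption of diminishing returns, and Berger (2009) found a flaw in a claimed general proof. Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) treated stochastic fictitious play using the generic convergence theory of Hirsch (1985). All of these results are asymptotic. We also compare ordered trajectories, but we run them at different speeds, which produces a rate. Comparison with shifted solutions is familiar from the study of traveling fronts (Fife and McLeod, 1977).

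Panageas et al. (2023) and Anagnostides et al. (2026) proved exponential lower bounds for learning in potential games. Cai et al. (2024) showed that fast last-iterate convergence in zero-sum games requires forgetting. Our lower bounds use two known phenomena: long-lived pulses in directed rings (Horikawa and Kitajima, 2009) and alternating miscoordination (Fudenberg and Kreps, 1993). That discounting is compatible with low regret was shown by Fudenberg and Levine (2014).

## 2 Problem Formulation

Player $i\in\{1,\dots,N\}$ has actions $A_i=\{0,\dots,m_i\}$, with $m_i\ge1$, and payoff $u_i$. Let $D=\sum_i m_i$ and $M=\max_i|A_i|$. Vectors are ordered coordinatewise, $\|\cdot\|$ is the maximum norm, and a scalar added to a vector is added to every coordinate. The letter $C$ denotes a sufficiently large absolute constant.

The marginal payoffs
$$\Delta_{ik}(a)=u_i(k,a_{-i})-u_i(k-1,a_{-i}),\qquad 1\le k\le m_i,$$
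form a vector $\Delta(a)\in\mathbb R^D$. The game is *supermodular* if $\Delta$ is nondecreasing. All games below are supermodular and normalized so that $\|\Delta(a)\|\le1$. For a *tilt* $c\in\mathbb R$, define the game
$$u_i^c(a)=u_i(a)+c\,a_i .$$

A *run* is a sequence $x(1),x(2),\dots$ of mixed strategy profiles. Write $\Delta(x)$ for the expectation of $\Delta$ under $x$. Given weights $\alpha_t\in(0,1]$ with infinite sum, define
$$y(t)=(1-\alpha_t)\,y(t-1)+\alpha_t\,\Delta(x(t)).\tag{1}$$
The *prior* $y(0)\in[-1,1]^D$ is arbitrary but does not depend on $c$. For example, it can be the marginal payoff vector under an initial belief. The *score* of action $a\in A_i$ at time $t$ is
$$S_i(a,t)=\sum_{k=1}^{a}\big(y_{ik}(t)+c\big).$$
Up to a term independent of $a$, this is the weighted average payoff of $a$ in $u^c$, with the prior counted as round zero. We consider three ways of choosing the next strategy.

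1. In *fictitious play*, $x_i(t+1)$ is supported on the maximizers of $S_i(\cdot,t)$. Ties may be broken in any way.

2. In *Hedge*, $x_i(t+1)$ is proportional to $\exp(S_i(\cdot,t)/\theta_t)$.

3. A run is *$\gamma$-greedy at time $t$* if, with probability at least $1-\gamma$ under $x(t+1)$, every player chooses an action whose score at time $t$ is within $\gamma$ of her best score. The choice is otherwise unrestricted and may be adversarial.

The third condition is a weighted form of the mean-based property of Braverman et al. (2018). Fictitious play always satisfies it. By a union bound, Hedge satisfies it whenever
$$\theta_t\le\gamma/\log(D/\gamma).\tag{2}$$

A run *settles by round $T$* if $u^c$ has a strict Nash equilibrium to which $x(t)$ gives probability at least $3/4$ for every $t>T$. When play is pure, this means that the equilibrium is played forever.

## 3 Learning with Uniformly Weighted Payoffs

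In this section $\alpha_t=1/t$, which gives the classical algorithms. Hedge with learning rate $\lambda_t$ has $\theta_t=1/(t\lambda_t)$. We assume that $\lambda_t\sqrt t$ is positive and nondecreasing, which covers both constant rates and rates proportional to $t^{-1/2}$. For fictitious play we write $\lambda_t=\infty$.

**Theorem 1.** *Let $\alpha_t=1/t$ and $0<\epsilon\le1/200$. Assume that all players use fictitious play, or all use Hedge, starting from a profile $x(1)$ that does not depend on $c$.*

*(a) For every game, outside a set of tilts of Lebesgue measure at most $\epsilon$, every run settles by round*
$$(1+\lambda_1^{-2})\exp\Big(C\,\frac D\epsilon\log\frac D\epsilon\Big).$$

*(b) For every even $D\ge C\log(1/\epsilon)$, there is a game with $D$ players and two actions each with the following property. If $x(1)$ is uniform and $|c|\le\epsilon$, then no run settles by round $\exp(D/(C\epsilon))$.*

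*Proof.* See Appendix A. $\square$

The two exponents agree up to a logarithmic factor. The game in (b) does not depend on the learning rate, so tuning the rate cannot help. Taking $\epsilon$ exponentially small in $D$ gives an interval of tilts on which the delay is doubly exponential.

The proof shows that progress is measured by the clock $\sum_{s\le t}\alpha_s$, and that settling takes $\tilde\Theta(D/\epsilon)$ units of this clock. With uniform weights, the clock grows only like $\log t$.

## 4 Learning with Time-Weighted Payoffs

We now take $\alpha_t=\alpha$, so that the weight of a payoff decays geometrically with its age. The clock then grows linearly.

**Theorem 2.** *(a) Let $0<\alpha\le\gamma\le1/8$. For every game and every prior, there is a union $E$ of $D$ intervals of length $76\gamma$ with the following property. For each $c\notin E$, the game $u^c$ has a strict equilibrium $p(c)$ such that every run that is $\gamma$-greedy at all times $t\ge0$ gives $p(c)$ probability at least $1-\gamma$ in every round after*
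$$T=\Big\lceil\frac{\log(1/\gamma)}{\alpha\gamma}\Big\rceil .$$
*In particular, let $\epsilon\le1/200$ and $\alpha=\gamma=\epsilon/(76D)$. Outside a set of tilts of measure at most $\epsilon$, all such runs settle by round $C(D/\epsilon)^2\log(D/\epsilon)$.*

*(b) Let $0<\epsilon\le1/200$, and let $D\ge C\log(1/\epsilon)$ be even. For every $\alpha\in(0,1]$, there are a game with $D$ players and two actions each, and a prior, such that fictitious play does not settle by round $D^2/(C\epsilon^2)$ for any $|c|\le\epsilon$.*

*Proof.* See Appendix B. $\square$

The proof of (a) compares runs whose tilts differ by a constant multiple of $\gamma$. The larger tilt compensates for the players' errors, and also for slowing either clock by a fraction of order $\gamma$. The upper run therefore comes to dominate the lower run across a whole window of time. As the tilt increases, the action profile can step upward only $D$ times. Hence, for most tilts, play is constant throughout the window. A long enough window erases the earlier history and locks in that profile.

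Note that $p(c)$ is the same for all $\gamma$-greedy runs. The players may use different algorithms without changing the equilibrium selected.

For fictitious play, the weights can also be chosen without knowing $D$ or $\epsilon$.

**Corollary 1.** *Consider fictitious play with $\alpha_t=t^{-1/2}$ and a fixed $x(1)$. For every game and every $0<\epsilon\le1/200$, outside a set of tilts of measure at most $\epsilon$, every run settles by round $C(D/\epsilon)^2\log^2(D/\epsilon)$.*

*Proof.* See Appendix B. $\square$

## 5 Learning with Bandit Feedback

Assume now that $u_i\in[0,1]$. In round $t$, player $i$ observes only her own action $a_i(t)$ and a reward $r_i(t)\in[0,1]$ with conditional mean $u_i(a(t))$. The game is fixed, and the players supply the tilt themselves.

Given an accuracy $\xi\in(0,1)$, a failure probability $\delta\in(0,1)$ and a horizon $H$, set
$$\gamma=\frac{\xi\delta}{304\,NDM},\quad \mu=\frac{\gamma}{2N},\quad \theta=\frac{\gamma}{2\log(2D/\gamma)},\quad \Lambda=\log\frac{4NMH}{\delta},\quad \alpha=\frac{\gamma^2\mu}{40M\Lambda}.$$
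Player $i$ starts from any $v_i(0)\in[0,1]^{A_i}$ and independently draws $c_i$ uniformly from $[0,\xi/M]$. She then runs the following discounted form of Exp3 (Auer et al., 2002):
$$\pi_i(t,a)\propto\exp\frac{v_i(t-1,a)+c_ia}{\theta},\qquad x_i(t,a)=(1-\mu)\pi_i(t,a)+\frac{\mu}{|A_i|},$$
$$\hat r_i(t,a)=\frac{r_i(t)\,\mathbf 1\{a_i(t)=a\}}{x_i(t,a)},\qquad v_i(t)=(1-\alpha)v_i(t-1)+\alpha\,\hat r_i(t).$$

**Theorem 3.** *Let $T=\lceil80NM\Lambda\gamma^{-4}\log(1/\gamma)\rceil$, and assume $H>T$.*

*(a) Suppose all players use this algorithm in a supermodular game. With probability at least $1-\delta$, there is a pure profile $p$ from which no player can gain more than $\xi$, and $x(t)$ gives $p$ probability at least $1-\gamma$ for all $T<t\le H$.*

*(b) Against any adaptive adversary with rewards in $[0,1]$, the expected regret over $H$ rounds with respect to each fixed action is at most $2\xi H$.*

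*Proof.* See Appendix C. $\square$

The time $T$ is polynomial in $N$, $M$, $1/\xi$, $1/\delta$ and $\log H$, although the number of action profiles is exponential in $N$. If $\xi$ is below the smallest positive gain from a unilateral deviation at a pure profile, then $p$ is an exact equilibrium.

## 6 Discussion

**Necessity of the tilt.** For every constant $\alpha$, the first construction in Appendix B gives a coordination game and a prior from which discounted fictitious play cycles forever. Theorem 2(a) therefore cannot hold without an exceptional set.

**Model errors and delays.** Suppose the players are $(\gamma/2)$-greedy with respect to estimates within $\gamma/(2M)$ of $y(t)$. Then the run is $\gamma$-greedy. Theorem 2(a) thus continues to describe play when the marginal payoffs are corrupted by at most $\gamma/(2M)$, even if the corruption destroys supermodularity. The same holds if feedback is instead delayed by at most $\gamma/(4M\alpha)$ rounds.

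**Joint and marginal beliefs.** Our fictitious players respond to the joint history of their opponents. With two players, or with payoffs that are sums of pairwise terms, this is the same as responding to the product of the marginal histories. Both lower bounds use pairwise payoffs, so they hold under either convention.

## 7 Conclusion

We bounded the time that learners need to settle in supermodular games with any number of equilibria. Uniform weights make this time exponential in $D/\epsilon$, and discounting makes it nearly quadratic. Because the polynomial bound tolerates errors, it extends to bandit feedback.

A logarithmic gap remains in the exponent of Theorem 1 and in the bound of Theorem 2, and we have no matching lower bound for Theorem 3. We also assumed totally ordered action sets and weights shared by all players. Rates for multidimensional actions and for unmodified Exp3 are left open.

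## A Proof of Theorem 1

We state the lemmas for general weights so that they also apply to Theorem 2. We repeatedly use the following fact and its reverse: if a continuous, piecewise linear $f$ satisfies $\dot f\le b-f$ on $[l,r]$, then $f(\tau)\le b+(f(l)-b)e^{-(\tau-l)}$ there.

### A.1 A bound in clock time

For $w\in\mathbb R^D$, let $\beta_i(w)$ be the largest maximizer of $a\mapsto\sum_{k\le a}w_{ik}$. The map $\beta$ is nondecreasing. Indeed, suppose $w\le w'$ and $b=\beta_i(w')<a=\beta_i(w)$. Then $\sum_{b<k\le a}w'_{ik}\ge\sum_{b<k\le a}w_{ik}\ge0$, contradicting the choice of $b$. Hence $G=\Delta\circ\beta$ is nondecreasing too.

If an action $a$ is within $\gamma$ of optimal for $w$, then
$$\beta_i(w-2\gamma)\le a\le\beta_i(w+2\gamma).$$
This holds because $a$ strictly beats every lower action under $w+2\gamma$, and every higher action under $w-2\gamma$.

Fix $\gamma\le1/8$ and $t_0\ge0$ with $\alpha_t\le\gamma$ for all $t>t_0$. Put
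$$\eta=4\gamma,\qquad \tau_t=\sum_{t_0<s\le t}\alpha_s .$$
Consider a run that is $\gamma$-greedy at all $t\ge t_0$, and let $Y$ be the linear interpolation of the points $Y(\tau_t)=y(t)$. On $[\tau_t,\tau_{t+1})$ we have
$$\dot Y=\Delta(x(t+1))-y(t),\qquad\|\dot Y\|\le2,\qquad\|Y-y(t)\|\le2\gamma.$$
So, for $\tau$ in this interval, a profile $a\sim x(t+1)$ satisfies
$$\beta(Y(\tau)+c-\eta)\le a\le\beta(Y(\tau)+c+\eta)\quad\text{with probability at least }1-\gamma.\tag{3}$$
The remaining probability changes the expectation of $\Delta$ by at most $2\gamma$. Therefore
$$G(Y+c-\eta)-Y-\eta\;\le\;\dot Y\;\le\;G(Y+c+\eta)-Y+\eta.\tag{4}$$

**Lemma 1.** *Let $Y$ and $Y'$ come from two such runs, with tilts $c$ and $c'\ge c+9\eta$. If $Y(0)\le Y'(0)$, then for every $L>0$ and all $\sigma,\sigma'\in[(1-\eta)L,L]$,*
$$\beta(Y(\sigma)+c+\eta)\le\beta(Y'(\sigma')+c'-\eta).$$

*Proof.* Define $V(\tau)=Y(\tau\sigma/L)$ and $W(\tau)=Y'(\tau\sigma'/L)$. Each change of speed alters the derivative by at most $2\eta$, so (4) gives
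$$\dot V\le G(V+c+\eta)-V+3\eta,\qquad \dot W\ge G(W+c'-\eta)-W-3\eta.$$
Suppose some coordinate of $V-W$ reaches $7\eta$, and let $\tau^*$ be the first such time. On $[0,\tau^*]$ we have $V+c+\eta\le W+c'-\eta$. Since $G$ is nondecreasing,
$$\dot V-\dot W\le6\eta-(V-W)$$
on this interval. As $V(0)\le W(0)$, it follows that $V-W\le6\eta$ at $\tau^*$, a contradiction. Hence $V+c+\eta\le W+c'-\eta$ at all times. Apply $\beta$ at $\tau=L$. $\square$

**Lemma 2.** *For each $c\in\mathbb R$, let $I_c\subset[-1,1]^D$ be nonempty. Assume $y\le y'$ whenever $y\in I_c$, $y'\in I_{c'}$ and $c<c'$. Call a run started at time $t_0$ admissible for $c$ if $y(t_0)\in I_c$ and it is $\gamma$-greedy with tilt $c$ at all $t\ge t_0$. Let $\tau_T\ge\gamma^{-1}\log(1/\gamma)$.*

*Then there is a union $E$ of $D$ intervals of length $76\gamma$ such that, for each $c\notin E$, a single strict equilibrium of $u^c$ has probability at least $1-\gamma$ in every round $t>T$ of every admissible run.*

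*Proof.* Admissible runs exist for every $c$, since exact best replies give one. Let $L=\eta^{-1}\log(2/\eta)\le\tau_T$ and $J=[(1-\eta)L,L]$.

*Step 1: play is constant on $J$.* Define
$$p^+(c)=\max\beta(Y(\sigma)+c+\eta),\qquad p^-(c)=\min\beta(Y(\sigma)+c-\eta),$$
where the extrema are coordinatewise, over $\sigma\in J$ and all runs admissible for $c$. Then $p^-(c)\le p^+(c)$. By Lemma 1, $p^+(c)\le p^-(c')$ whenever $c'\ge c+9\eta$.

For $1\le k\le m_i$, let $c_{ik}=\inf\{c:p_i^+(c)\ge k\}$. This is finite, because $p_i^+(c)=0$ for $c<-2$ and $p_i^+(c)=m_i$ for $c>2$. If $c<c_{ik}$, both $p_i^\pm(c)$ are below $k$. If $c>c_{ik}+9\eta$, both are at least $k$. Set
$$E=\bigcup_{i,k}\,[c_{ik}-5\eta,\ c_{ik}+14\eta],$$
whose intervals have length $19\eta=76\gamma$.

Fix $c\notin E$. The interval $[c-5\eta,c+5\eta]$ misses every $[c_{ik},c_{ik}+9\eta]$. Hence there is one profile $p$ with $p^+(b)=p^-(b)=p$ for all $b\in[c-5\eta,c+5\eta]$.

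*Step 2: $p$ is a strict equilibrium.* For a run admissible for any such $b$, (4) gives $\|\dot Y-(\Delta(p)-Y)\|\le\eta$ on $J$. Since $J$ has length $\log(2/\eta)$,
$$\|Y(L)-\Delta(p)\|\le2e^{-\eta L}+\eta=2\eta.\tag{5}$$
Taking $b=c+5\eta$ gives $p=\beta(Y(L)+c+6\eta)\ge\beta(\Delta(p)+c+4\eta)$. Taking $b=c-5\eta$ similarly gives $p\le\beta(\Delta(p)+c-4\eta)$. By monotonicity,
$$\beta(w)=p\quad\text{whenever}\quad\|w-\Delta(p)-c\|\le4\eta.\tag{6}$$
Applying (6) with $w=\Delta(p)+c\pm4\eta$ shows that every unilateral deviation from $p$ loses at least $4\eta$ in $u^c$.

*Step 3: play stays at $p$.* Take a run admissible for $c$. While $\|Y-\Delta(p)\|\le3\eta$, (6) gives $\beta(Y+c\pm\eta)=p$, and so $\|\dot Y-(\Delta(p)-Y)\|\le\eta$. Starting from (5), this keeps $\|Y-\Delta(p)\|\le2\eta$. The distance therefore never reaches $3\eta$ after time $L$, and the claim follows from (3). $\square$

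### A.2 The upper bound

We first show that any two runs of the same algorithm, with tilts $c<c'$, satisfy $y(t)\le y'(t)$ for all $t\ge1$. Equality holds at $t=1$. If $y(t)\le y'(t)$, then $S_i'(a,t)-S_i(a,t)$ is strictly increasing in $a$.

For fictitious play, it follows that every maximizer of $S_i$ is at most every maximizer of $S_i'$. For Hedge, the likelihood ratio of $x_i'(t+1)$ to $x_i(t+1)$ is increasing. In both cases, $x_i'(t+1)$ stochastically dominates $x_i(t+1)$ for each $i$. Hence $\Delta(x(t+1))\le\Delta(x'(t+1))$, and (1) completes the induction.

Now set
$$\gamma=\frac{\epsilon}{76D},\qquad t_0=\big\lceil(1+\lambda_1^{-2})\gamma^{-2}\log^2(D/\gamma)\big\rceil .$$
Since $t\lambda_t\ge\lambda_1\sqrt t$, (2) shows that all runs are $\gamma$-greedy from time $t_0$. Also $\alpha_t\le\gamma$ for $t>t_0$. Let $I_c$ be the set of possible values of $y(t_0)$ at tilt $c$. We have just shown that these sets are ordered as Lemma 2 requires. Since $\tau_T\ge\log\frac{T+1}{t_0+1}$, the lemma applies with $T=\lceil(t_0+1)\gamma^{-1/\gamma}\rceil$. This proves (a).

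### A.3 The lower bound

Write $D=2n+2$. The *ring game* has players $1,\dots,2n$, indexed cyclically, and two auxiliary players $g$ and $h$. All have actions $\{0,1\}$. Action $0$ pays zero, and the marginal payoffs are
$$5\Delta_j=\begin{cases}2a_{j-1}-1+4a_g,&1\le j\le n,\\ 2a_{j-1}-1-4(1-a_h),&n<j\le2n,\end{cases}\qquad 5\Delta_g=-\tfrac18,\qquad5\Delta_h=\tfrac18 .$$
This game is supermodular and normalized. For $|c|\le\epsilon$, every pure equilibrium has $a_g=0$, $a_h=1$, and all ring players on the same action. The game is invariant under the *reflection* that exchanges the two actions, shifts the ring by $n$, swaps $g$ with $h$, and negates $c$.

Put $\gamma=\epsilon/4$, so that $\eta=\epsilon$, and let $\omega=10\epsilon\le1/20$. Consider a run as in Section A.1 with $|c|\le\epsilon$. Write $U=5Y$ and assume $U_h\equiv1/8$. Whenever a coordinate of $U$ is at least $\omega$, the same coordinate of $\beta(Y+c-\eta)$ equals $1$. Thus (4) gives, for each ring player,
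$$\dot U_j\ge-1-\omega-U_j\ \ \text{always},\qquad \dot U_j\ge1-\omega-U_j\ \ \text{when }U_{j-1}\ge\omega.\tag{7}$$
Since $\log\frac{2-3\omega}{1+2\omega}\ge\log2-4\omega\ge0.49$, the first inequality implies
$$U_j(r)\ge1-4\omega\quad\Longrightarrow\quad U_j\ge\omega\ \text{ on }[r,\ r+\log2-4\omega].\tag{8}$$

**Lemma 3.** *In this setting, assume $n\ge12\log(4/\omega)$ and $U_n\ge\omega$ on $[0,n/3]$. Then, in some round $t$ with $\tau_t>n/(1200\epsilon)$, a ring player chooses action $1$ with probability at least $1-\gamma$.*

*Proof.* Suppose $U_{j-1}\ge\omega$ on $[l,r]$, where $l\ge\log(4/\omega)$ and $r-l\ge\log(1/\omega)$. From $U_j(0)\ge-5$ and (7),
$$U_j(l)\ge-1-\omega-4e^{-l}\ge-1-2\omega.$$
The second inequality in (7) then gives
$$U_j(\tau)\ge1-\omega-(2+\omega)e^{-(\tau-l)}\qquad\text{on }[l,r].$$
The right side is at least $\omega$ once $\tau-l\ge\log2+3\omega$, and it is at least $1-4\omega$ at $\tau=r$. By (8),
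$$U_j\ge\omega\quad\text{on }[\,l+\log2+3\omega,\ r+\log2-4\omega\,].$$

So the interval passes to the next player, shrinks by $7\omega$, and moves its right end forward by at least $0.49$. Start with $[\log(4/\omega),n/3]$, which has length at least $n/4$. Since $\log(1/\omega)\le n/8$, the step can be applied at least $n/(56\omega)$ times. The right end then exceeds $n/(120\omega)=n/(1200\epsilon)$. Apply (3) at that time. $\square$

It remains to produce the initial interval from the uniform start. Let $Z_j(t)=5t(y_j(t)+c)$, and let $q_j(t)$ be the probability that $j$ plays $1$ in round $t$. Define
$$\kappa_0=\tfrac12,\qquad\kappa_t=\frac1{1+\exp(t\lambda_t/20)}\quad(t\ge1).$$
Call $j$ *high* at time $t$ if $Z_j(t)\ge t/4$. A high player has $q_j(t+1)\ge1-\kappa_t$. Since $|5c|\le1/40$, we have $Z_g(t)\ge-t/4$, and so $q_g(t+1)\ge\kappa_t$. For $1\le j\le n$,
$$Z_j(t+1)-Z_j(t)=2q_{j-1}(t+1)-1+4q_g(t+1)+5c .$$
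This increment is always at least $-1-\frac1{40}$. It is at least $1-\frac1{40}$ if $j-1$ is high at time $t$, and at least $\frac14$ if $\kappa_t\ge\frac13$.

Let $t_*\ge1$ be the first time with $\kappa_{t_*}<1/3$. Then player $1$ is high at all $t\le t_*$. If $j\le n$ and $j-1$ is high at all $t\le r$, then for $t\le3r/2$,
$$Z_j(t)\ge2\min(t,r)-t-t/40\ge t/4.$$
By induction, player $n$ is high at all $t\le R:=(3/2)^{n-1}t_*$. In particular, $5y_n(t)\ge\frac14-\frac1{40}\ge\omega$ for $1\le t\le R$.

The definition of $t_*$ gives $t_*\lambda_{t_*}>1$, so $t\lambda_t\ge\sqrt{t/t_*}$ for $t\ge t_*$. By (2), the setting of Section A.1 holds with
$$t_0=t_*\big\lceil\gamma^{-2}\log^2(D/\gamma)\big\rceil .$$
Moreover $U_h\equiv1/8$, and for $D\ge C\log(1/\epsilon)$,
$$\tau_{\lfloor R\rfloor}\ge\log\frac{R}{2t_0}=(n-1)\log\tfrac32-O\big(\log(D/\epsilon)\big)\ge\frac n3 .$$

Lemma 3 now applies. Since $\tau_t\le\log t$, some ring player chooses $1$ with probability at least $1-\gamma$ in a round later than $\exp(n/(1200\epsilon))$. By reflection, the same holds for action $0$. All ring players agree in every pure equilibrium, so the run has not settled by that round. This proves (b). $\square$

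## B Proofs of Theorem 2 and Corollary 1

Theorem 2(a) is Lemma 2 with $t_0=0$ and $I_c=\{y(0)\}$.

For Corollary 1, the ordering argument of Section A.2 holds for any weights with $\alpha_1=1$. Take $\gamma=\epsilon/(76D)$ and $t_0=\lceil\gamma^{-2}\rceil$. Then $\tau_T\ge2(\sqrt{T+1}-\sqrt{t_0+1})$, so Lemma 2 applies with $T=O(\gamma^{-2}\log^2(1/\gamma))$.

For Theorem 2(b), we distinguish two cases.

**Case $\alpha>8\epsilon/D$.** Divide $[-\epsilon,\epsilon]$ into $D/2$ equal intervals. To each midpoint $o$ assign a pair of players $j,j'$ with
$$\Delta_j=a_{j'}-\tfrac12-o,\qquad\Delta_{j'}=a_j-\tfrac12-o .$$
Give them the priors $w-o$ and $-w-o$, where $w=\alpha/(2(2-\alpha))\ge\alpha/4$.

If $|c-o|<w$, then $j$ plays $1$ and $j'$ plays $0$. Since $(1-\alpha)w-\alpha/2=-w$, the update (1) exchanges their two coordinates of $y$. The pair therefore alternates forever. Every $c\in[-\epsilon,\epsilon]$ is within $2\epsilon/D<w$ of some midpoint, so the run never settles.

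**Case $\alpha\le8\epsilon/D$.** We may assume $D\ge32$, so that $\alpha\le\gamma:=\epsilon/4$. Use the ring game with $t_0=0$ and the prior
$$U_j(0)=1\ \ (j\le n),\qquad U_j(0)=-1\ \ (j>n),\qquad U_g(0)=-\tfrac18,\qquad U_h(0)=\tfrac18 .$$
This prior is invariant under reflection, and $U_h\equiv1/8$.

By (8), $U_1\ge\omega$ on $[0,0.49]$. If $j\le n$ and $U_{j-1}\ge\omega$ on $[0,r]$, then (7) gives $U_j\ge1-\omega$ there, and (8) gives $U_j\ge\omega$ on $[0,r+0.49]$. Hence $U_n\ge\omega$ on $[0,n/3]$.

Here $\tau_t=\alpha t$. By Lemma 3 and reflection, the run does not settle by round
$$\frac{n}{1200\,\epsilon\alpha}\ge\frac{nD}{9600\,\epsilon^2}\ge\frac{D^2}{38400\,\epsilon^2}.\qquad\square$$

## C Proof of Theorem 3

**Estimation error.** Condition on the tilts. Let $\bar v_i$ follow the same recursion as $v_i$, from the same initial value, with $\hat r_i(t,a)$ replaced by its conditional mean $u_i(a,x_{-i}(t))$. The differences $\bar v_i(t,k)-\bar v_i(t,k-1)$ then satisfy (1).

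For fixed $t$, the error $v_i(t,a)-\bar v_i(t,a)$ is a sum of martingale differences with weights $\alpha(1-\alpha)^{t-s}$. Each term is bounded by $B=\alpha M/\mu$, and the conditional variances sum to at most $B$. Freedman's (1975) inequality bounds the probability that such a sum exceeds $z$ in absolute value by
$$2\exp\Big(-\frac{z^2}{2B+2Bz/3}\Big).$$
For $z=\gamma/4$, this is at most $2e^{-\Lambda}$. By a union bound, with probability at least $1-\delta/2$, all errors up to time $H$ are at most $\gamma/4$.

On this event, an action that is more than $\gamma$ below the best under $\bar v_i(t,a)+c_ia$ is more than $\gamma/2$ below the best under $v_i(t,a)+c_ia$. The probability that some player chooses such an action in round $t+1$ is therefore at most
$$N\mu+De^{-\gamma/(2\theta)}=\gamma.\tag{9}$$

**Convergence.** Write $c_i=b_i+s$, where $s=\min_ic_i$. For fixed $b$, consider the supermodular game $\frac12(u_i(a)+b_ia_i)$, with tilt $s/2$ and prior
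$$y_{ik}(0)=\tfrac12\big(v_i(0,k)-v_i(0,k-1)+b_i\big).$$
This game is normalized, and its scores are $\frac12(\bar v_i(t,a)+c_ia)$ up to a term independent of $a$. On the event above, (9) shows that the run is $\gamma$-greedy at all $t<H$. Continue it with exact best replies.

Theorem 2(a) applies unless $s$ lies in a set, depending only on $b$, of measure at most $152D\gamma$. Its time bound equals $T$. The resulting profile $p$ is an equilibrium for the payoffs $u_i(a)+c_ia_i$. Since $0\le c_ia_i\le\xi$, no player gains more than $\xi$ by deviating from $p$ in the original game.

The vector $b$ lies on one of $N$ faces of the cube $[0,\xi/M]^N$. Each face has volume $(\xi/M)^{N-1}$, and on each the map $(b,s)\mapsto b+s$ has Jacobian one. By Fubini's theorem, the total failure probability is at most
$$\frac\delta2+\frac{152\,ND\gamma}{\xi/M}=\delta .$$
This proves (a).

**Regret.** Drop the player index. Let $w(t,a)=v(t,a)+ca$ and $\Phi(w)=\theta\log\sum_ae^{w(a)/\theta}$. The increment $w(t)-w(t-1)=\alpha(\hat r(t)-v(t-1))$ is at most $B=\gamma^2/(40\Lambda)\le\theta$. Using $e^z\le1+z+z^2$ for $z\le1$, and the nonnegativity of $\hat r$ and $v$,
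$$\Phi(w(t))-\Phi(w(t-1))\le\alpha\langle\pi(t),\hat r(t)-v(t-1)\rangle+\frac{\alpha^2}\theta\langle\pi(t),\hat r(t)^2+v(t-1)^2\rangle,\tag{10}$$
where the squares are coordinatewise.

We have $\mathbb E\langle\pi(t),\hat r(t)^2\rangle\le M/(1-\mu)\le2M$. The variance bound above also holds against an adversary, so $\mathbb E\,v(t,a)^2\le(1+\sqrt B)^2\le2$. The last inner product in (10) thus has expectation at most $4M$.

For any fixed action $a$,
$$\langle\pi(t),v(t-1)\rangle\ge v(t-1,a)-\xi-\theta\log M,$$
$$\alpha\sum_{t=1}^Hv(t-1,a)=\alpha\sum_{t=1}^H\hat r(t,a)-v(H,a)+v(0,a).$$
Also $\Phi(w(H))\ge v(H,a)$ and $\Phi(w(0))\le3$. Sum (10) over $t$, take expectations, and add the exploration cost $\mu H$. The expected regret with respect to $a$ is at most
$$H\Big(\xi+\theta\log M+\mu+\frac{4M\alpha}\theta\Big)+\frac3\alpha .$$
Finally, $\theta\log M\le\gamma/2$, $\mu\le\gamma/2$, $4M\alpha/\theta\le4\mu\le2\gamma$, and $1/\alpha\le\gamma T\le\gamma H$. The regret is therefore at most $(\xi+6\gamma)H\le2\xi H$, which proves (b). $\square$
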